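# Propagators of Mean-Field NNs: A Short Proof of the Volterra Bound, and a Closed-Form Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glasgow and Bruna [4] obtain sufficient conditions for long-time propagation of chaos in two-layer networks from a stability bound for vector-valued Volterra equations. Their proof rests on a Lyapunov functional with memory and an auxiliary matrix inequality. We prove the bound without either, by integrating $\frac{d}{dt}\|X_t\|^2$ once and using $2yz\le y^2+z^2$. We obtain half the exponent stated in [4], and this is optimal. We also reprove their lower bound, using a system with a closed-form solution.

## 1 Introduction

Consider a two-layer network $f_\rho(x)=\mathbb E_{w\sim\rho}\,\sigma(w^\top x)$ trained by gradient flow on the square loss. Quantitative propagation of chaos asks how long a network with $m$ neurons stays close to its mean-field limit. Grönwall's inequality gives an error exponential in the training time, and one would like a polynomial.

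**Notation.** All Hilbert spaces are real. We write $\|\cdot\|$ for vector and operator norms, $A^\top$ for the adjoint, and $z_+=\max(z,0)$. Operator-valued functions and their adjoints are assumed strongly measurable.

### 1.1 Coupling Approach.

Glasgow, Wu and Bruna [5] pair each neuron with a mean-field particle started at the same point. Up to a small source term, the vector of differences obeys

$$\dot\Delta_t=(D_t-H_t)\Delta_t. \tag{1.1}$$

The local Hessian $D_t$ is diagonal, the interaction Hessian $H_t$ is PSD, and both are normalized to have norm at most $1$. Let $\Psi_{t,s}$ be the propagator of (1.1), let $J_{t,s}$ be the propagator of $D_t$ alone, and put $J_{\max}(t,s)=\sup_{s\le q\le r\le t}\|J_{r,q}\|$. Duhamel's formula gives

$$\Delta_t=J_{t,s}\Delta_s-\int_s^tJ_{t,r}H_r\Delta_r\,dr. \tag{1.2}$$

Bounding $\Psi_{t,s}$ is therefore a question about Volterra equations.

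### 1.2 The bounds from [4]

The manuscript [4] labels no statement as a theorem. We take its main result to be Proposition 2, the Volterra bound from which its Corollaries 4 and 5 follow. That proposition extends a criterion of Burton [2], and its proof, the only one we know of, follows Burton's method. In the notation of Section 2, it has three steps.

1. Introduce and differentiate the functional
$$V_t=\|X_t\|^2+\int_0^t\|B_s^{1/2}X_s\|\int_t^\infty\|B_u^{-1/2}\partial_uC(u,s)X_s\|\,du\,ds.$$
2. Prove a separate matrix inequality [4, Claim 3], shaped so that one of its terms cancels a term of $\dot V_t$.
3. Derive and solve a differential inequality for $\sqrt{V_t}$.

The other principal result of [4], Proposition 7, shows that bounded $J_{\max}$ does not prevent stretched-exponential growth of $\Psi_{t,s}$. It is argued with a switched system and a numerically computed eigenvalue.

### 1.3 Contributions and Outline.

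**Sufficient Conditions.** Section 2 proves the Volterra bound at full strength. We split $B_t^{1/2}X_t$ into a length and a direction. The directions turn the operator kernel into a nonnegative scalar kernel, and the hypotheses bound its row and column integrals. Step 2 above then reduces to $2yz\le y^2+z^2$, and an exchange of integrals makes Step 1 unnecessary. In place of Step 3, we stop at the first time the claimed bound is reached.

As in [4], the underlying reason for stability is that the damping $B_t$ absorbs the memory term. Our tools are classical, and the contribution is that they suffice.

- Estimating the integrated energy identity instead of a Lyapunov functional is the approach of Halanay [6] and MacCamy and Wong [8].
- The row and column estimate is Schur's test [10]. Operator-valued versions appear in Girardi and Weis [3].
- The comparison step is a form of Ou-Iang's quadratic Grönwall argument [9].

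**Lower Bounds.** Section 3 proves Proposition 7 of [4] by choosing the growing solution first and reading off $D_t$.

No proof below relies on a result from the references.

## 2 Sufficient Conditions: Volterra Approach

### 2.1 The Bound for Vector-Valued Volterra Equations.

Let $X$ be a continuous Hilbert-space-valued solution on $[0,T]$ of

$$X_t=a_t-\int_0^tC(t,s)X_s\,ds,\qquad B_t:=C(t,t). \tag{2.1}$$

As is implicit in [4], we assume that $a_t$ and $t\mapsto C(t,s)x$ are the integrals of their derivatives $\dot a_t$ and $\partial_tC(t,s)x$.

**Theorem 1** (cf. [4, Proposition 2]). *Suppose that $0\preceq B_t\preceq I$ and $\partial_tC(t,s)=B_t^{1/2}A(t,s)B_s^{1/2}$, where for all $t\in[0,T]$ and $\|x\|\le1$,*

$$\int_0^t\|A(t,s)^\top x\|\,ds\le\alpha_L(t),\qquad \int_t^T\|A(u,t)x\|\,du\le\alpha_R(t). \tag{2.2}$$

*If $\beta_t:=(\alpha_L(t)+\alpha_R(t)-2)_+$ is integrable, then for all $t\in[0,T]$,*

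$$\|X_t\|\le e^{\frac12\int_0^t\beta}\,\|a_0\|+\int_0^te^{\frac12\int_s^t\beta}\,\|\dot a_s\|\,ds. \tag{2.3}$$

**Proof.** Let $R_t$ be the right side of (2.3) with $\|a_0\|$ replaced by $\|a_0\|+\varepsilon$, where $\varepsilon>0$. Then $R_0>\|X_0\|$ and $\dot R_t=\frac12\beta_tR_t+\|\dot a_t\|$. It suffices to show that $\|X_t\|$ never reaches $R_t$. Suppose it first does so at time $\tau$.

For $t\le\tau$, write $B_t^{1/2}X_t=y_te_t$ with $y_t=\|B_t^{1/2}X_t\|\le R_t$, taking $e_t=0$ when $y_t=0$. Put $k(t,s)=|\langle e_t,A(t,s)e_s\rangle|$. Since $\|e_t\|\le1$, (2.2) gives

$$\int_0^tk(t,s)\,ds\le\alpha_L(t),\qquad\int_s^\tau k(t,s)\,dt\le\alpha_R(s).$$

Differentiating (2.1) and using $2y_ty_s\le y_t^2+y_s^2$,

$$\begin{aligned}
\frac{d}{dt}\|X_t\|^2&=2\langle X_t,\dot a_t\rangle-2y_t^2-2\int_0^ty_ty_s\langle e_t,A(t,s)e_s\rangle\,ds\\
&\le2R_t\|\dot a_t\|-2y_t^2+\int_0^tk(t,s)\,(y_t^2+y_s^2)\,ds.
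\end{aligned}$$

Integrate over $[0,\tau]$, exchanging the order of integration in the $y_s^2$ term:

$$\begin{aligned}
\|X_\tau\|^2-\|X_0\|^2&\le\int_0^\tau\Big(2R_t\|\dot a_t\|+\big(\alpha_L(t)+\alpha_R(t)-2\big)y_t^2\Big)dt\\
&\le\int_0^\tau\big(2R_t\|\dot a_t\|+\beta_tR_t^2\big)\,dt\;=\;R_\tau^2-R_0^2.
\end{aligned}$$

Since $\|X_\tau\|=R_\tau$, this says $R_0\le\|X_0\|$, a contradiction. □

**Remark 1** (Regularity). Differentiating (2.1) requires no further assumption. Because $\alpha_R\le\beta+2$,

$$\int_0^T\!\!\int_s^T\|\partial_uC(u,s)X_s\|\,du\,ds\le\int_0^T\alpha_R(s)\|X_s\|\,ds<\infty.$$

By Fubini's theorem, $X$ is the integral of $\dot a_t-B_tX_t-\int_0^t\partial_tC(t,s)X_s\,ds$.

**Remark 2** (Comparison with the statement in [4]). When $B_t$ is invertible, $A(t,s)=B_t^{-1/2}\partial_tC(t,s)B_s^{-1/2}$. Conditions (2.5) and (2.6) of [4] are then exactly (2.2) with $T=\infty$, and they imply (2.2) for every finite $T$. The conclusion there is (2.3) without the factors $\frac12$, although the last display of its proof already contains them. If $\beta$ is not integrable on $[0,t]$, the bound at time $t$ is vacuous.

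When $B_t$ is singular, the hypothesis in [4] must be read as asserting our factorization. Pseudoinverses alone would not do: $C(t,s)=s-t$ and $a\equiv1$ give $B\equiv0$ and $X_t=\cosh t$.

**Remark 3** (Sharpness). Neither the factor $\frac12$ nor the threshold $2$ can be improved. For $\alpha>1$ and $\lambda>0$, take the scalar equation with $a\equiv1$ and $C(t,s)=1-\alpha(1-e^{-\lambda(t-s)})$. Then $B\equiv1$, we may take $\alpha_L=\alpha_R=\alpha$, and (2.3) reads $|X_t|\le e^{(\alpha-1)t}$. The solution is

$$X_t=\frac{(z_1+\lambda)e^{z_1t}-(z_2+\lambda)e^{z_2t}}{z_1-z_2},$$

where $z_1>z_2$ are the roots of $(z+1)(z+\lambda)=\alpha\lambda$. As $\lambda\to\infty$, we have $z_1\to\alpha-1$ and $z_2+\lambda\to-\alpha$. Hence $X_t\to e^{(\alpha-1)t}$.

### 2.2 Consequences for $\|\Psi_{t,s}\|$.

Corollaries 4 and 5 of [4] apply the Volterra bound to $P_t\Delta_t$ for four choices of $P_t$. These are $I$, $H_t^{1/2}$, $U^\top$ and $\Sigma_t^{1/2}U_t^\top$, where the last two come from a low-rank decomposition $H_t=U_t\Sigma_tU_t^\top$. We record their reduction once, in a form that allows all four choices.

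**Corollary 2.** *Let $H_t=L_tP_t$, where $\|L_t\|,\|P_t\|\le1$ and $P_t$ is continuously differentiable. Suppose that $C(t,s)=P_tJ_{t,s}L_s$ satisfies the hypotheses of Theorem 1 with $\beta\equiv0$. For $0\le s\le t\le T$, put*

$$M=1+\sup_{\|x\|\le1}\int_s^t\|(\dot P_r+P_rD_r)J_{r,s}x\|\,dr.$$

*Then $\|P_t\Psi_{t,s}\|\le M$ and $\|\Psi_{t,s}\|\le J_{\max}(t,s)\,\big(1+(t-s)M\big)$.*

**Proof.** Let $\|\Delta_s\|\le1$. By (1.2), $X_r=P_r\Delta_r$ solves (2.1) on $[s,t]$ with $a_r=P_rJ_{r,s}\Delta_s$. Restricting to $[s,t]$ preserves (2.2), so Theorem 1 gives $\|X_r\|\le M$ on this interval. This is the first bound. The second follows from (1.2), since $\|H_r\Delta_r\|=\|L_rX_r\|\le M$. □

## 3 Counterexamples

As in [4], we use two coordinates whose local growth rates oscillate in opposite phase, coupled by a rank-one $H_t$. After changing the sign of one coordinate, this is the two-patch model of dispersal-induced growth studied by Katriel [7] and by Benaïm, Lobry, Sari and Strickler [1]. The latter work also describes the solution through the geometric mean and the ratio of its coordinates. We prescribe the ratio and solve for $D_t$, which makes the whole solution explicit.

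**Proposition 3** (cf. [4, Proposition 7]). *For each $0\le\gamma<1$ there are $2\times2$ matrices $D_t,H_t$ such that, for all $1\le s\le t$:*

1. *$D_t$ is diagonal and $\|D_t\|\le1$.*
2. *$H_t=t^{-\gamma}\Pi$ for a fixed rank-one orthogonal projection $\Pi$. In particular the $H_t$ are PSD, commute, and have norm at most $1$.*
3. *$\|J_{t,s}\|\le e$.*
4. *$\|J_{t,s}H_s\|\le\frac e{\sqrt2}s^{-\gamma}$ and $\|D_tJ_{t,s}H_s\|\le\frac e2(ts)^{-\gamma}$.*

*Moreover, for every $t\ge1$,*

$$\|\Psi_{t,1}\|\ge0.9\exp(0.05\,t^{1-\gamma}). \tag{3.1}$$

The statement in [4] has prefactor $0.5$ and concerns an unbounded sequence of times. Setting $D_t=H_t=0$ for $t<1$ extends our system to start at time $0$.

**Proof.** Let $\mathbf 1=(1,1)^\top$, $\Pi=\frac12\mathbf 1\mathbf 1^\top$ and $Z=\operatorname{diag}(1,-1)$. Define

$$\phi(\theta)=\frac{\sin\theta}{\sqrt{10}},\qquad b=\phi'+\sinh\phi\cosh\phi,\qquad\theta_t=\int_1^tu^{-\gamma}\,du,$$

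and take $D_t=t^{-\gamma}b(\theta_t)Z$ and $H_t=t^{-\gamma}\Pi$. Item 2 holds by construction.

*Growth.* The vector $v=(e^{\phi},-e^{-\phi})^\top$ satisfies

$$v'=\phi'Zv,\qquad \Pi v=(\sinh\phi)\mathbf 1,\qquad \mathbf 1=(\cosh\phi)Zv-(\sinh\phi)v.$$

Hence $(bZ-\Pi)v=v'+(\sinh^2\phi)v$, and so

$$\Delta_t=\exp\Big(\int_0^{\theta_t}\sinh^2\phi\Big)\,v(\theta_t)$$

solves (1.1). Now $\|v(\theta)\|^2=2\cosh2\phi\ge\|v(0)\|^2$ and $\theta_t\ge t^{1-\gamma}-1$. Therefore

$$\log\|\Psi_{t,1}\|\ge\int_0^{\theta_t}\phi^2=\frac{\theta_t}{20}-\frac{\sin2\theta_t}{40}\ge\frac{t^{1-\gamma}}{20}-\frac3{40}.$$

This gives (3.1), since $e^{-3/40}>0.9$.

*Constants.* Write $b=(\phi'+\phi)+\eta$, where $\eta=\frac12\sinh2\phi-\phi$. The first term is a sinusoid of period $2\pi$ and amplitude $1/\sqrt5$. The second satisfies $\eta(\theta+\pi)=-\eta(\theta)$, and its Taylor series gives

$$|\eta|\le\frac{\frac23|\phi|^3}{1-\phi^2/5}<0.022.$$

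Thus $|b|<\frac12$, which gives item 1. Since $\eta$ has mean zero over a period, its integral over any interval equals, up to sign, its integral over an interval of length at most $\pi$. So $c:=\int_{\theta_s}^{\theta_t}b$ satisfies

$$|c|\le2/\sqrt5+0.022\,\pi<0.97.$$

Item 3 follows because $J_{t,s}=\exp(cZ)$. For item 4,

$$\|J_{t,s}\Pi\|^2=\cosh2c<\cosh1.94<3.6<e^2/2,$$

and $\|D_tJ_{t,s}H_s\|\le\frac12t^{-\gamma}\cdot e\cdot s^{-\gamma}$. □
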